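# AN ACCELERATED VERSION OF HAZAN'S ALGORITHM FOR SYMMETRIC PROGRAMMING PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a randomized acceleration of Hazan's algorithm on the generalized simplex of a finite-dimensional Euclidean Jordan algebra. For $m$ linear inequalities whose coefficients have spectral norm at most one, it reaches accuracy $\epsilon$ with $\tilde O(1/\epsilon)$ computations of power-method type, in place of $O(\ln m/\epsilon^2)$. Each simple component of its output has rank $\tilde O(1/\epsilon)$.

**Key words.** Symmetric programming, Euclidean Jordan algebras, low-rank solutions, acceleration, variance reduction

**AMS subject classifications.** 90C25, 90C22, 17C99

## 1. Introduction

Hazan's algorithm [14] finds low-rank approximate solutions of semidefinite programs with one run of the power method per iteration. Faybusovich [10] extended it to symmetric cones. By Theorem 1 of [10], $k$ iterations minimize a convex function $f$ on the generalized simplex with error $O(\Gamma(f)/k)$ and rank at most $k$, where $\Gamma(f)$ bounds the eigenvalues of the Hessian. For $m$ normalized linear inequalities and accuracy $\epsilon$, this gives $O(\ln m/\epsilon^2)$ iterations and the same rank.

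We consider convex functions whose Hessian satisfies, on the whole algebra,
$$\langle h,H_f(x)h\rangle\le \Lambda\max_{i\le m}\langle a_i,h\rangle^2+\Gamma\|h\|^2,$$
where the $a_i$ have spectral norm at most one. With $\tilde O(k)$ gradients and computations of power-method type, our algorithm attains the error
$$\tilde O\big(\Lambda/k^2+\Gamma/k\big)$$
with probability at least $3/4$. Its output has rank $O(k)$ in each simple component. Under the Euclidean normalization of the $a_i$ used in [10], the total rank is at most $k+1$. Here $\tilde O$ hides powers of the logarithms of $m$, $k$, $1/\epsilon$ and the rank of the algebra.

Hazan's auxiliary function satisfies the hypothesis with $\Gamma=0$. The feasibility problem is therefore solved with $\tilde O(1/\epsilon)$ such computations, which amount to $\tilde O(\epsilon^{-3/2})$ matrix-vector products.

To our knowledge, the best earlier counts for spectrally normalized data, with only logarithmic dependence on the dimension, were $\tilde O(\epsilon^{-2})$ and $\tilde O(\epsilon^{-5/2})$; see [6], [14]. The methods of [20] and, for symmetric cones, [4] take $\tilde O(1/\epsilon)$ iterations, but each requires a complete exponential. When the exponential is sampled as in [2], [3], the bounds again call for at least $\epsilon^{-2}$ vectors. Sampling the data [12] lowers the cost of an iteration rather than the number of iterations. The linear rate of [11] requires quadratic growth. For Euclidean normalization, $\tilde O(1/\epsilon)$ eigenvector computations suffice for the dual problem by [5], but that bound depends polynomially on the dimension under spectral normalization. In Section 6 we show that our rank bound is optimal up to logarithms, and that our rate cannot be obtained by averaging arbitrary extreme eigenvectors.

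Several ingredients are borrowed. Our sketch is a variant of Hutch++ [19], built on the range finder of [13]. Acceleration through a primal-dual extragradient step follows [8]. Variance reduction around one anchor point comes from [1], [7]. Nested reference points occur in [24], and dyadic trees of differences are used for trace estimation in [23]. The new step is to attract the iteration to anchors on all dyadic time scales at once. This costs one logarithmic factor and makes the trajectory stable enough that expensive sketches are seldom needed.

## 2. Jordan-algebraic concepts

Our reference is [9]. We use the following notation.

- $V$ is a finite-dimensional Euclidean Jordan algebra of rank $r$, with product $x\circ y$ and identity $e$.
- $\langle x,y\rangle=\mathrm{tr}(x\circ y)$ and $\|x\|=\langle x,x\rangle^{1/2}$.
- $\bar\Omega$ is the cone of squares, and $\Delta=\{x\in\bar\Omega:\mathrm{tr}(x)=1\}$ is the generalized simplex.
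- If $x=\sum\lambda_ig_i$ is a spectral decomposition with respect to a Jordan frame, then $\varphi(x)=\sum\varphi(\lambda_i)g_i$, $\|x\|_\infty=\max|\lambda_i|$ and $\|x\|_1=\sum|\lambda_i|$. The rank of $x$ is the number of nonzero $\lambda_i$.
- $\ell_m=1+\ln m$ and $\ell_r=1+\ln r$. Constants in $O(\cdot)$ are absolute.

**Proposition 1.** *For $a,b,c\in V$ we have $|\langle a,b\rangle|\le\|a\|_\infty\|b\|_1$ and $\|b\circ c\|_1\le\|b\|\,\|c\|$.*

*Proof.* By the Peirce decomposition, the eigenvalues of multiplication by $a$ have the form $(\lambda_i(a)+\lambda_j(a))/2$. Hence $|\langle a,b\circ c\rangle|=|\langle a\circ b,c\rangle|\le\|a\|_\infty\|b\|\|c\|$. In particular, $|\langle a,g\rangle|\le\|a\|_\infty$ for a primitive idempotent $g$, which gives the first inequality. The choice $a=\mathrm{sign}(b\circ c)$ gives the second. □

Write $V=V'\oplus V''$, where $V''$ is the sum of the simple components of rank at most three. In $V''$ spectral decompositions are available in closed form. Each component of $V'$ is an algebra of Hermitian matrices over $\mathbf R$, $\mathbf C$ or $\mathbf H$ ([9], Chapter V). We denote the real dimension of its field by $d\in\{1,2,4\}$.

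Regarding these matrices as real linear maps, we obtain a block-diagonal Jordan homomorphism $\pi$ from $V$ to the real symmetric $n\times n$ matrices. It vanishes on $V''$, and $n\le4r$. The operator norm of $\pi(a)$ is at most $\|a\|_\infty$. On each component of $V'$, the adjoint map satisfies
$$\pi^*\pi=d\cdot\mathrm{id},\qquad \pi^*(\xi\xi^T)=\xi\xi^*.\tag{2.1}$$
On the right, $\xi$ is read as a vector over the corresponding field. Thus $\pi^*$ has norm at most $2$, and $\pi^*(\xi\xi^T)$ is an element of $\bar\Omega$ of rank at most one in each component.

## 3. Auxiliary functions

Fix $a_1,\dots,a_m\in V$ with $\|a_i\|_\infty\le1$, and $\Lambda,\Gamma\ge0$, not both zero. Define a seminorm by
$$|h|^2=\Lambda\max_i\langle a_i,h\rangle^2+\Gamma\|h\|^2.$$
By Proposition 1, $|h|\le\sqrt{\Lambda+\Gamma}\,\|h\|_1$. We assume that $f$ is convex and twice continuously differentiable on $V$, and that
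$$\langle h,H_f(x)h\rangle\le|h|^2\qquad\text{for all }x,h\in V.\tag{3.1}$$
Put $B_f(v,v')=f(v)-f(v')-\langle\nabla f(v'),v-v'\rangle$. Then $0\le B_f(v,v')\le\frac12|v-v'|^2$. We need two standard consequences.

**Proposition 2.** *For all $v,v',h\in V$,*
$$|\langle\nabla f(v)-\nabla f(v'),h\rangle|\le B_f(v,v')+\tfrac12|h|^2,\tag{3.2}$$
$$\|\nabla f(v)-\nabla f(v')\|_\infty^2\le2(\Lambda+\Gamma)B_f(v,v').\tag{3.3}$$

*Proof.* We have
$$f(v')+\langle\nabla f(v'),v-h-v'\rangle\le f(v-h)\le f(v)-\langle\nabla f(v),h\rangle+\tfrac12|h|^2.$$
Applied to $\pm h$, this gives (3.2). For (3.3), take $h=tg$ with $g$ a primitive idempotent and optimize over $t$ and $g$. □

Next we smooth the minimal eigenvalue and its idempotent. For a parameter $\mu>0$, set
$$\psi(u)=\mu\ln\mathrm{tr}\exp(-u/\mu),\qquad s(u)=\frac{\exp(-u/\mu)}{\mathrm{tr}\exp(-u/\mu)}\in\Delta,$$
$$B_\psi(u',u)=\psi(u')-\psi(u)+\langle s(u),u'-u\rangle,\qquad \rho(u,u')=\|s(u)^{1/2}-s(u')^{1/2}\|\le2 .$$

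**Proposition 3.** *The function $\psi$ is convex, and*
$$\mu\rho(u,u')^2\le B_\psi(u',u)\le\|u-u'\|_\infty^2/\mu,\tag{3.4}$$
$$\|s(u)-s(u')\|_1\le2\rho(u,u'),\qquad \langle u,s(u)\rangle\le\lambda_{\min}(u)+\mu\ln r.\tag{3.5}$$

*Proof.* Let $s=s(u)=\sum\lambda_ig_i$ and $s'=s(u')=\sum\lambda_j'g_j'$. The numbers $c_{ij}=\langle g_i,g_j'\rangle$ form a doubly stochastic matrix. Since $\mu\ln s=-u-\psi(u)e$,
$$\frac{B_\psi(u',u)}\mu=\sum c_{ij}\Big(\lambda_i\ln\frac{\lambda_i}{\lambda_j'}-\lambda_i+\lambda_j'\Big)\ge\sum c_{ij}\Big(\sqrt{\lambda_i}-\sqrt{\lambda_j'}\Big)^2=\rho^2 .$$
Here we used $\ln t\le t-1$ with $t=(\lambda_j'/\lambda_i)^{1/2}$. In particular $B_\psi\ge0$, so $\psi$ is convex.

The first inequality in (3.5) is Proposition 1 applied to the difference and the sum of the two square roots. Consequently,
$$B_\psi(u',u)=\langle s-s',u'-u\rangle-B_\psi(u,u')\le2\rho\|u-u'\|_\infty-\mu\rho^2\le\|u-u'\|_\infty^2/\mu.$$
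Finally, $\langle u,s\rangle=-\psi(u)-\mu\sum\lambda_i\ln\lambda_i$ and $\psi(u)\ge-\lambda_{\min}(u)$. □

The algorithm does not compute $s(u)$. Its basic operation is a *probe*: the product of $\pi(R(u))$ with one vector, together with the $V''$-component of $R(u)$, where $R(u)$ is some positive multiple of $\exp(-u/2\mu)$. This is the exponential form of the power method. The Appendix shows that approximate probes suffice, and that each costs about as much as a Lanczos computation of $\lambda_{\min}(u)$ to accuracy $\mu$.

## 4. Feasibility problem

Let $m\ge2$ and $0<\epsilon<1$. We wish to solve
$$\langle a_i,x\rangle\le b_i,\quad i=1,\dots,m,\qquad x\in\Delta.\tag{4.1}$$
Our assumption $\|a_i\|_\infty\le1$ is weaker than the assumption $\|a_i\|=1$ of [10]. Following [10], [14], put
$$f_K(x)=\frac1K\ln\sum_{i=1}^m\exp\big(K(\langle a_i,x\rangle-b_i)\big),\qquad K=\frac{2\ln m}\epsilon .$$

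**Proposition 4.** *The function $f_K$ is convex and satisfies (3.1) with $\Lambda=K$ and $\Gamma=0$. If $x\in\Delta$ and $f_K(x)\le\min_\Delta f_K+\epsilon/2$, then either $x$ violates no inequality in (4.1) by more than $\epsilon$, or (4.1) has no solution.*

*Proof.* The gradient of $f_K$ is a convex combination of the $a_i$. The form $\langle h,H_{f_K}(x)h\rangle$ is $K$ times the variance of the numbers $\langle a_i,h\rangle$ under the same weights. Moreover, $f_K$ exceeds $\max_i(\langle a_i,\cdot\rangle-b_i)$ by an amount in $[0,\epsilon/2]$. If (4.1) is solvable, it follows that $f_K(x)\le\epsilon$. □

## 5. Accelerated minimization on the generalized simplex

Let $x^*$ minimize $f$ on $\Delta$. Fix $k=2^J$ with $J\ge8$, and set
$$\sigma^2=C_0(\Lambda\ell_m^2+\Gamma k),\qquad\alpha=\frac{8(J+4)}k\le\frac12,\qquad\mu=128\alpha^2\sigma^2,\qquad\delta=k^{-8}.$$
The absolute constant $C_0\ge4$ is chosen in the Appendix. From Section 3 and these definitions,
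$$|h|\le\frac\sigma2\|h\|_1,\qquad |s(u)-s(u')|\le\sigma\rho(u,u'),\qquad\sqrt\mu\ge\frac{90(J+4)\sigma}k\ge\frac{1000\sigma}k.\tag{5.1}$$
For a random element or number $\zeta$, write $|\zeta|_2=(\mathbf E|\zeta|^2)^{1/2}$. The algorithm uses two randomized procedures, which are constructed in the Appendix.

**Proposition 5.** *(i) With $O(k)$ probes one can draw $\mathsf X(u)\in\Delta$, of rank at most $3k+1$ in each simple component, such that $|\mathsf X(u)-s(u)|_2\le\sigma/k$. With probability at least $0.95$,*
$$\langle u,\mathsf X(u)\rangle\le\lambda_{\min}(u)+50\mu\ell_r.$$

*(ii) For an integer $1\le w\le k$, there is a procedure $\mathsf D_w(u,u')$ that uses $O(w\ln k)$ probes and fails with probability at most $\delta$. If its output is replaced by $s(u)-s(u')$ in case of failure, then*
$$\mathsf D_w(u,u')=s(u)-s(u')+\xi+\beta,$$
$$\mathbf E\xi=0,\qquad\mathbf E|\xi|^2\le\frac{\sigma^2}{w^2}\big(\rho(u,u')^2+\delta^2\big),\qquad|\beta|\le\sigma\delta.\tag{5.2}$$
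*Moreover, $\mathbf E\|\xi\|^2$ and $\|\beta\|$ are $O(1)$.*

The algorithm works with pairs $p=(u,v)\in V\times V$. Here $u$ is an average of gradients, and $v$ plays the role of Hazan's iterate.

A *stage* receives a pair $p_0=(u_0,v_0)$ and an estimate $\hat s$ of $s(u_0)$. It generates pairs $p_t=(u_t,v_t)$, $t=1,\dots,k$. For $0\le t<k$ and $0\le j\le J$, define the *anchor* $p_t^j=(u_t^j,v_t^j)$ as follows. If $t<2^j$, it is $p_0$. Otherwise it is the mean of $p_{t'-2^j+1},\dots,p_{t'}$, where $t'=2^j\lfloor t/2^j\rfloor$. Thus $p_t^0=p_t$ and $p_t^J=p_0$, and $p_t^j$ changes only when $2^j$ divides $t$.

Let $\omega_j=2^{-j-1}$ for $j<J$ and $\omega_J=2^{-J}$, so that $\sum\omega_j=1$. For $t=0,\dots,k-1$, perform the following steps, using fresh randomness in every draw.

1. For each $j<J$, draw $z_t^j=\mathsf D_{2^j}(u_t^j,u_t^{j+1})$ if $2^j$ divides $t$, and keep $z_t^j=z_{t-1}^j$ otherwise. Put
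$$\hat s_t=\hat s+\sum_{j<J}z_t^j,\qquad\bar p_t=\sum_{j\le J}\omega_jp_t^j.$$
2. Put $q_t=(u_t',v_t')=(1-\alpha)\bar p_t+\alpha(\nabla f(v_t),\hat s_t)$.
3. Draw $z_t=\mathsf D_1(u_t',u_t)$ and put $p_{t+1}=(1-\alpha)\bar p_t+\alpha(\nabla f(v_t'),\hat s_t+z_t)$.

The stage returns
$$p^+=(u^+,v^+)=\frac1k\sum_{t=1}^kp_t,\qquad\hat s^+=\hat s+\mathsf D_k(u^+,u_0).$$

To start, take a primitive idempotent $v^{(0)}$, and let $u^{(0)}=\nabla f(v^{(0)})$ and $\hat s^{(0)}=\mathsf X(u^{(0)})$. Run $S=4J$ consecutive stages, and denote their results by $p^{(i)}=(u^{(i)},v^{(i)})$ and $\hat s^{(i)}$. The output is $x=\mathsf X(\nabla f(v^{(S)}))$.

**Theorem 1.** *Let $f$ be convex and twice continuously differentiable on $V$, and let it satisfy (3.1) with $\|a_i\|_\infty\le1$. The algorithm uses $O(k\ln k)$ gradients and $O(k\ln^3k)$ probes. Its output $x\in\Delta$ has rank at most $3k+1$ in each simple component of $V$. With probability at least $3/4$,*
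$$f(x)\le f(x^*)+C\,\ell_r\ln^2k\,\Big(\frac{\Lambda\ell_m^2}{k^2}+\frac\Gamma k\Big),\tag{5.3}$$
*where $C$ is an absolute constant. If $\|a_i\|\le1$ for all $i$, a final sampling step gives the same guarantee with $\mathrm{rank}(x)\le k+1$.*

**Remark 1.** For $\Lambda=0$, (5.3) gives the rate of [10] only up to logarithms; the improvement is in the term containing $\Lambda$. Unlike [10], we need the Hessian bound outside $\Delta$, because the points $v_t$ may leave $\Delta$. Taking the best of $l$ independent runs lowers the failure probability to $4^{-l}$.

*Proof.* In a stage, level $j$ is drawn $k/2^j$ times at a cost of $O(2^jJ)$ probes each. Summing over levels and stages gives the counts. There are at most $4J(3k+1)$ calls of $\mathsf D$, so with probability at least $0.99$ none fails. We may therefore analyze the process in which failed outputs are replaced as in Proposition 5. All its iterates are square integrable.

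For pairs $p=(u,v)$ and $p'=(u',v')$, let
$$B(p,p')=B_\psi(u,u')+B_f(v,v').$$
This function is nonnegative and convex in $p$.

Put $\theta_i=\hat s^{(i)}-s(u^{(i)})$. We compare the iterates with the random pair $p^*=(u^*,v^*)$ defined by
$$u^*=\nabla f(v^*),\qquad v^*=s(u^*)+\theta_S.\tag{5.4}$$
It exists by Brouwer's theorem, applied to $y\mapsto s(\nabla f(y+\theta_S))$ on $\Delta$. Two solutions $p,p'$ satisfy
$$B(p,p')+B(p',p)=-\langle s(u)-s(u'),u-u'\rangle+\langle u-u',v-v'\rangle=0,$$
so they coincide by (3.4). Uniqueness and compactness of $\Delta$ make $p^*$ a continuous function of $\theta_S$.

Since $\rho\le2$, Proposition 5 and (5.1) give
$$|\theta_S|_2\le\frac\sigma k+S\Big(\frac{2\sigma}k+2\sigma\delta\Big)\le\frac{17J\sigma}k\le\min\{\sigma,\sqrt\mu\}.\tag{5.5}$$
Let $\tau_i=(\mathbf EB(p^{(i)},p^*))^{1/2}$. We have $|v^{(0)}-v^*|_2\le2\sigma$, whence $\mathbf EB_f(v^{(0)},v^*)\le2\sigma^2$. By (3.3) and (3.4), $\mathbf EB_\psi(u^{(0)},u^*)\le\sigma^4/\mu$. Hence $\tau_0\le k\sigma$.

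By Lemma 1 below,
$$\tau_{i+1}\le\tfrac14\tau_i+|\theta_i-\theta_S|_2+(J+2)\sigma\delta.$$
The triangle inequality and (3.4) give $|\rho(u^{(i+1)},u^{(i)})|_2\le(\tau_i+\tau_{i+1})/\sqrt\mu$. Thus, by (5.1) and (5.2),
$$|\theta_{i+1}-\theta_i|_2\le10^{-3}(\tau_i+\tau_{i+1})+2\sigma\delta.$$
Combining these estimates, we obtain
$$\tau_{i+1}\le\frac{\tau_i}4+\frac1{500}\sum_{l=i}^S\tau_l+10J\sigma\delta.$$
Let $A=\max_{i\le S}2^i\tau_i$. Since $2^S\cdot10J\delta\le1$, the last inequality implies $2^{i+1}\tau_{i+1}\le0.51A+\sigma$ for $i<S$. Therefore $A\le\max\{\tau_0,3\sigma\}\le k\sigma$, and $\tau_S\le\sigma/k^3$.

Put $\tilde u=\nabla f(v^{(S)})$ and $\eta=\|\tilde u-u^*\|_\infty$. By (3.3), $|\eta|_2\le\sigma\tau_S\le\mu/k$. By (3.4) and (5.1), $|s(\tilde u)-s(u^*)|_2\le\sigma/k$. Together with Proposition 5(i) and (5.5), this gives $|x-v^*|_2\le3\sqrt\mu$.

Now bound $f(x)$ from above and $f(x^*)$ from below by expanding at $v^*$:
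$$f(x)-f(x^*)\le\langle u^*,x-x^*\rangle+\tfrac12|x-v^*|^2\le\big[\langle\tilde u,x\rangle-\lambda_{\min}(\tilde u)\big]+\big[2\eta+\tfrac12|x-v^*|^2\big].$$
The first bracket is at most $50\mu\ell_r$ with probability at least $0.95$. The second has mean at most $5\mu$, so it is at most $200\mu$ with probability at least $0.975$. Allowing for failures of $\mathsf D$, we obtain $f(x)-f(x^*)\le250\mu\ell_r$ with probability at least $0.9$. This proves (5.3).

Finally, suppose that $\|a_i\|\le1$, and let $x=\sum\lambda_jg_j$. Keep the terms with $\lambda_j\ge1/k$. Split the other nonzero terms into groups of total weight less than $2/k$, all but at most one of weight at least $1/k$. Independently in each group, choose one $g_j$ with probability proportional to $\lambda_j$ and give it the weight of the group. The result $\hat x\in\Delta$ has rank at most $k+1$.

Given $x$, we have $\mathbf E\hat x=x$ and $\mathbf E\|\hat x-x\|^2\le2/k$. Since $\sum_j\langle a_i,g_j\rangle^2\le1$, Hoeffding's lemma shows that $\langle a_i,\hat x-x\rangle$ is subgaussian with variance parameter $4/k^2$. The maximum of the squares of these $m$ variables therefore has mean $O(\ell_m/k^2)$. Hence
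$$\mathbf Ef(\hat x)\le f(x)+\tfrac12\mathbf E|\hat x-x|^2\le f(x)+O(\mu).$$
Markov's inequality for $f(\hat x)-f(x^*)\ge0$, with failure probability $0.1$, completes the proof. □

It remains to analyze one stage.

**Lemma 1.** *Let $p^*$ be given by (5.4). For any stage, with $\theta=\hat s-s(u_0)$,*
$$\mathbf EB(p^+,p^*)\le\tfrac1{16}\mathbf EB(p_0,p^*)+\mathbf E|\theta-\theta_S|^2+(J+2)^2\sigma^2\delta^2.$$

*Proof.* Put $y_t=\nabla f(v_t')$, $y_t^j=\nabla f(v_t^j)$ and $\rho_t^j=\rho(u_t^j,u_t')$. Let $\xi_t$ and $\xi_t^j$ be the centered errors of $z_t$ and $z_t^j$ in (5.2). The estimated differences telescope, so
$$\hat s_t+z_t=s(u_t')+\theta+\beta_t+\zeta_t,\qquad\zeta_t=\xi_t+\sum_{j<J}\xi_t^j,\qquad|\beta_t|\le(J+1)\sigma\delta.$$

The function $\phi(p)=B(p,p^*)-B(p,q_t)$ is affine, with gradient $(s(u^*)-s(u_t'),\,y_t-u^*)$, and $\phi(p^*)=-B(p^*,q_t)$. When we expand it at $p^*$ and use (5.4), the two terms $\pm\langle y_t-u^*,s(u_t')-s(u^*)\rangle$ cancel. This leaves
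$$\phi(y_t,\hat s_t+z_t)=-B(p^*,q_t)+\langle y_t-u^*,\theta-\theta_S+\beta_t+\zeta_t\rangle\le\Theta+\langle y_t-u^*,\zeta_t\rangle,$$
where $\Theta=|\theta-\theta_S|^2+(J+1)^2\sigma^2\delta^2$ and the inequality follows from (3.2). Apply $\phi$ to the convex combination in step 3. Since $1-\alpha\ge\frac12$,
$$\begin{aligned}B(p_{t+1},p^*)\le{}&(1-\alpha)\sum_j\omega_jB(p_t^j,p^*)-\frac12\sum_j\omega_jB(p_t^j,q_t)\\&+B(p_{t+1},q_t)+\alpha\langle y_t,\zeta_t\rangle-\alpha\langle u^*,\zeta_t\rangle+\alpha\Theta.\end{aligned}\tag{5.6}$$
We estimate the first three terms of the second line.

Since $p_{t+1}-q_t=\alpha(y_t-y_t^0,z_t)$, inequalities (3.3) and (3.4) give
$$B(p_{t+1},q_t)\le\tfrac1{256}B_f(v_t^0,v_t')+\tfrac12\alpha^2|z_t|^2.\tag{5.7}$$

The element $y_t$ is determined before $\xi_t$ is drawn, and $y_t^j$ is determined before $\xi_t^j$ is drawn. So $\langle y_t,\xi_t\rangle$ and $\langle y_t^j,\xi_t^j\rangle$ have mean zero. Applying (3.2) with $h=4\alpha\xi_t^j/\omega_j$, we get
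$$\alpha\mathbf E\langle y_t,\zeta_t\rangle=\alpha\sum_{j<J}\mathbf E\langle y_t-y_t^j,\xi_t^j\rangle\le\sum_{j<J}\mathbf E\Big[\frac{\omega_j}4B_f(v_t^j,v_t')+4\alpha^22^j|\xi_t^j|^2\Big].\tag{5.8}$$

The element $u^*$ depends on the whole run, and we handle it by a device from [21]. Let $\Xi=\alpha\sum_t\zeta_t$. Convexity of $f$ at $v^*$ gives
$$-\langle u^*,\Xi\rangle\le B_f(v_0,v^*)+f(v_0-\Xi)-f(v_0).$$
In the order of drawing, $\Xi$ is a sum of martingale differences: the $\alpha\xi_t$, and the $\alpha2^j\xi_t^j$ with $2^j$ dividing $t$. Subtracting them from $v_0$ one at a time and using (3.1), we find
$$-\mathbf E\langle u^*,\Xi\rangle\le\mathbf EB(p_0,p^*)+\frac{\alpha^2}2\sum_t\mathbf E\Big[|\xi_t|^2+\sum_{j<J}2^j|\xi_t^j|^2\Big].\tag{5.9}$$

By (5.1), (5.2) and the triangle inequality for $\rho$,
$$\mathbf E\big[|z_t|^2+|\xi_t|^2\big]\le7\sigma^2\,\mathbf E\big[(\rho_t^0)^2+\delta^2\big],\qquad\mathbf E|\xi_t^j|^2\le4^{-j}\sigma^2\,\mathbf E\big[2(\rho_t^j)^2+2(\rho_t^{j+1})^2+\delta^2\big].$$
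For $j<J$ we have $2^{-j}=2\omega_j\le4\omega_{j+1}$. So the squared seminorms in (5.7)–(5.9) contribute, for each $t$,
$$\frac{\alpha^2}2\mathbf E\Big[|z_t|^2+|\xi_t|^2+9\sum_{j<J}2^j|\xi_t^j|^2\Big]\le\alpha^2\sigma^2\,\mathbf E\Big[61\sum_{j\le J}\omega_j(\rho_t^j)^2+13\delta^2\Big].$$
On the other hand, by (3.4),
$$\tfrac12B(p_t^j,q_t)\ge64\alpha^2\sigma^2(\rho_t^j)^2+\tfrac12B_f(v_t^j,v_t').$$
Hence the negative sum in (5.6) absorbs all the terms $(\rho_t^j)^2$, as well as the terms $B_f$ in (5.7) and (5.8).

Let $T=\sum_{t=1}^kB(p_t,p^*)$. By convexity and the definition of the anchors,
$$\sum_{t<k}B(p_t^j,p^*)\le2^jB(p_0,p^*)+T.$$
Also $\sum_j\omega_j2^j=J/2+1$. Summing (5.6) over $t$ and taking expectations now yields
$$\alpha\,\mathbf ET\le(J/2+2)\,\mathbf EB(p_0,p^*)+\alpha k\,\mathbf E\Theta+13k\alpha^2\sigma^2\delta^2.$$
Divide by $\alpha k=16(J/2+2)$, and use $B(p^+,p^*)\le T/k$ and $13\alpha\le2J+3$. □

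## 6. Consequences and lower bounds

**Corollary 1.** *Let $\|a_i\|_\infty\le1$. With probability at least $3/4$, one can either find $x\in\Delta$ violating (4.1) by at most $\epsilon$, or conclude correctly that (4.1) has no solution, using $\tilde O(1/\epsilon)$ probes. These require $\tilde O(\epsilon^{-3/2})$ products of a vector with matrices $\pi(u)$, $u\in\mathrm{conv}\{a_i\}$.*

*Each simple component of $x$ has rank $\tilde O(1/\epsilon)$. If all $\|a_i\|\le1$, the same holds for the total rank. For real symmetric $n\times n$ matrices $a_i$ with $N$ nonzero entries in all, the number of arithmetic operations is*
$$\tilde O\big((N+m+n)\epsilon^{-3/2}+n\epsilon^{-2}\big).$$

*Proof.* Apply Theorem 1 to $f_K$, with the least admissible $k$ for which the error in (5.3) is at most $\epsilon/2$, and use Proposition 4. Then $k=\tilde O(1/\epsilon)$ and $1/\mu\le k^2/K=\tilde O(1/\epsilon)$. Every probed $u$ is a convex combination of the $a_i$. By Lemma 3 below, a probe takes $\tilde O(\epsilon^{-1/2})$ products.

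For the last claim, store each $u$ through its $m$ weights and each $v$ through the $m$ numbers $\langle a_i,v\rangle$. A matrix-vector product then costs $O(N+m+n)$ operations. So does the evaluation of all the $a_i$ on an outer product of two vectors. The orthogonalizations in the Appendix cost $\tilde O(nk^2)$ in total. □

A linear objective of spectral norm at most one is handled by bisection, as in [10], at the cost of further logarithmic factors.

The next proposition adapts the lower-bound arguments of [15] and [17].

**Proposition 6.** *Let $k$ be a power of two, and let $V$ be the algebra of real symmetric matrices of order $n=2k$. There are convex quadratic functions $f_1,f_2$, with minimum zero on $\Delta$, that satisfy (3.1) with $\Lambda=1$, $\Gamma=0$ and $m\le n^2$, and have the following properties.*

*(i) $f_1(x)\ge1/(6k^2)$ for every $x\in\Delta$ of rank at most $k$.*

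*(ii) All gradients of $f_2$ are diagonal, and $f_2(x)\ge1/(4k)$ for every diagonal $x\in\Delta$ of rank at most $k$.*

*Proof.* Consider the Kronecker products of $\log_2n$ factors chosen from
$$\begin{pmatrix}1&0\\0&1\end{pmatrix},\quad\begin{pmatrix}1&0\\0&-1\end{pmatrix},\quad\begin{pmatrix}0&1\\1&0\end{pmatrix},\quad\begin{pmatrix}0&1\\-1&0\end{pmatrix}.$$
They are orthogonal matrices, each symmetric or skew-symmetric, and they form an orthogonal basis of $\mathbf R^{n\times n}$. Let the $a_i$ be the $m=n(n+1)/2$ symmetric ones in case (i), and the $m=n$ diagonal ones in case (ii). In both cases take the function
$$\frac1{2m}\sum_i\langle a_i,x-e/n\rangle^2.$$
For the points $x$ in question, Parseval's identity shows that its value is $(n\|x\|^2-1)/(2m)$. This is at least $1/(2m)$, because $\|x\|^2\ge1/k$. □

By (i), the term $\Lambda/k^2$ in (5.3) is optimal for rank $O(k)$, up to logarithms.

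Part (ii) concerns methods that return a convex combination of minimal idempotents of linear combinations of gradients. For $f_2$, all these idempotents may be chosen diagonal, and then $k$ of them leave an error of order $\Lambda/k$. Thus the condition imposed on the idempotents in [10] cannot yield Theorem 1, whatever weights are used.

## 7. Appendix

We construct the procedures of Proposition 5. To cover approximate probes, we allow $R(u)$ to be any nonzero element whose normalization $\hat R=R(u)/\|R(u)\|$ satisfies
$$\|\hat R-s(u)^{1/2}\|\le\delta,\qquad\langle u,\hat R^2\rangle\le\lambda_{\min}(u)+\mu\ell_r.\tag{7.1}$$
The exact exponential qualifies by (3.5). By Proposition 1, (7.1) implies $\|\hat R^2-s(u)\|_1\le2\delta$.

Both procedures rest on a sketch of the product $b\circ c$. Let $\mathbf b,\mathbf c$ be the matrices $\pi(b),\pi(c)$ with each block divided by $\sqrt d$. Their Frobenius norms are at most $\|b\|$ and $\|c\|$.

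Draw a standard Gaussian $n\times(2w+1)$ matrix $G$. Let $P$ be the orthogonal projector onto the span of the columns of $\mathbf b^2G$ and $\mathbf c^2G$, and let $Q=I-P$. Let $W$ be the mean of $w$ matrices $\xi\xi^T$ with independent standard Gaussian vectors $\xi$. Put
$$M=P+QWQ,\qquad\mathsf S_w(b,c)=\tfrac12\pi^*(\mathbf bM\mathbf c+\mathbf cM\mathbf b)+b''\circ c'',$$
where $b'',c''$ are the components in $V''$. Computing this in factored form takes $O(w)$ products with $\mathbf b$ and $\mathbf c$, and $O(nw^2)$ operations for orthogonalization.

**Lemma 2.** *The error $F=\mathsf S_w(b,c)-b\circ c$ has mean zero. With $\vartheta=\|b\|^2\|c\|^2$,*
$$\mathbf E(\mathrm{tr}F)^2\le\frac\vartheta{w^2},\qquad\mathbf E\max_i\langle a_i,F\rangle^2\le\frac{11\ell_m^2\vartheta}{w^2},\qquad\mathbf E\|F\|^2\le\frac{12\vartheta}w.$$
*Moreover, $\mathsf S_w(b,b)$ lies in $\bar\Omega$ and has rank at most $3w+1$ in each simple component. It is almost surely nonzero if $b\ne0$.*

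*Proof.* We have $M-I=Q(W-I)Q$, so $\mathbf EF=0$ by (2.1). If $b=c$, then $M$ is positive semidefinite of rank at most $3w+1$, and $\mathbf bP\mathbf b\ne0$ almost surely unless $\mathbf b=0$. This gives the last assertions.

Following [13], we show that for $H=\mathbf b^2$ or $H=\mathbf c^2$,
$$\mathbf E\|QH\|_F^2\le(\mathrm{Tr}H)^2/(2w).\tag{7.2}$$
If $n\le w$, then $QH=0$ almost surely. Otherwise write $H=\mathrm{diag}(H_1,H_2)$ in an eigenbasis, with the $w$ largest eigenvalues in $H_1$, and split the rows of $G$ accordingly into $G_1,G_2$. Let $G_1^+$ be the pseudoinverse. Subtracting $HGG_1^+$ from the first $w$ columns of $H$ does not change $QH$. Hence
$$\|QH\|_F^2\le\|H_2\|_F^2+\|H_2G_2G_1^+\|_F^2.$$
The formula for the mean of an inverse Wishart matrix gives $\mathbf E\|G_1^+\|_F^2=1$. So the right side has mean $2\|H_2\|_F^2\le2\,\mathrm{Tr}H_1\,\mathrm{Tr}H_2/w$, which proves (7.2).

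Let $\|a\|_\infty\le1$. Then $\langle a,F\rangle=\mathrm{Tr}\big(Q\mathbf c\,\pi(a)\mathbf bQ(W-I)\big)$. By Hölder's inequality for the Schatten 4-norm, its variance given $G$ is at most
$$\frac2w\|Q\mathbf c\,\pi(a)\mathbf bQ\|_F^2\le\frac2w\|Q\mathbf c^2Q\|_F\|Q\mathbf b^2Q\|_F=:U.$$
By (7.2) and the Cauchy–Schwarz inequality, $\mathbf EU\le\vartheta/w^2$. The choice $a=e$ gives the first estimate.

A polynomial $Y$ of degree two in Gaussian variables satisfies $\|Y\|_{L_q}\le(q-1)\|Y\|_{L_2}$ for $q\ge2$ ([16], Chapter 5). With $q=2\ell_m$, it follows that
$$\mathbf E\big[\max_i\langle a_i,F\rangle^2\mid G\big]\le m^{2/q}q^2U\le11\ell_m^2U.$$
This gives the second estimate. Finally,
$$\mathbf E\|\mathbf bQ(W-I)Q\mathbf c\|_F^2\le w^{-1}\,\mathbf E\big[\|\mathbf bQ\xi\|^2\|\mathbf cQ\xi\|^2\big]\le3\vartheta/w,$$
and $\pi^*$ has norm at most $2$. □

*Proof of Proposition 5.* Put $\kappa^2=\Lambda\ell_m^2+\Gamma k$. For $w\le k$, Proposition 1 and Lemma 2 give
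$$|b\circ c|\le\kappa\|b\|\|c\|,\qquad|\mathsf S_w(b,c)-b\circ c|_2\le4\kappa\|b\|\|c\|/w.\tag{7.3}$$

(i) Let $R=R(u)$, $y=\mathsf S_k(R,R)$ and $\mathsf X(u)=y/\mathrm{tr}(y)$. The result does not depend on the scale of $R$, so assume $\|R\|=1$. We have $\mathsf X(u)-y=(1-\mathrm{tr}\,y)\mathsf X(u)$ and $|1-\mathrm{tr}\,y|_2\le1/k$. Therefore
$$|\mathsf X(u)-s(u)|_2\le\kappa/k+4\kappa/k+2\kappa\delta\le7\kappa/k.$$
The nonnegative variable $\langle u-\lambda_{\min}(u)e,y\rangle$ has mean at most $\mu\ell_r$ by (7.1). It is thus at most $25\mu\ell_r$ with probability at least $0.96$. By Chebyshev's inequality, $\mathrm{tr}\,y\ge1/2$ with probability at least $0.99$. This proves (i) for $C_0\ge49$.

(ii) The norms of $R=R(u)$ and $R'=R(u')$ are unknown, so we first scale these elements consistently. Draw $\nu$ standard Gaussian vectors $\xi_i$. With $\mathbf h$ defined from $h$ as above, put
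$$[h]^2=\frac1\nu\sum_i\|\mathbf h\xi_i\|^2+\|h''\|^2.$$
Apply Bernstein's inequality for weighted sums of $\chi^2$ variables to the elements of an orthonormal basis of $\mathrm{span}(R,R')$ and to their sum. For a suitable $\nu=O(\ln k)$, which we also take to satisfy $4^{-\nu}\le\delta$, the bounds
$$\tfrac34[h]^2\le\|h\|^2\le\tfrac54[h]^2$$
hold on this span with probability at least $1-\delta$. Failure is the complementary event. From now on we condition on a successful draw.

Rescale so that $[R]=[R']=1$. Then $Z=\|R\|^2$ and $Z'=\|R'\|^2$ lie in $[\frac34,\frac54]$. Put $b=R-R'$ and $c=R+R'$. We have $\|c\|\le3$. From $[b]\le2[\hat R-\hat R']/[\hat R]$ we get
$$\|b\|\le3\|\hat R-\hat R'\|\le3(\rho(u,u')+2\delta).\tag{7.4}$$
Since $b\circ c=R^2-R'^2$,
$$\hat R^2-\hat R'^2=\frac1Z\,(b\circ c)-\frac1Z\cdot\frac1{Z'}\cdot\mathrm{tr}(b\circ c)\cdot R'^2.\tag{7.5}$$

Define $\mathsf D_w(u,u')$ by replacing the six factors on the right of (7.5) with independent estimates. For $b\circ c$, its trace and $R'^2$, use $\mathsf S_w$. For $1/Z$, and likewise for $1/Z'$, use
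$$Y=\sum_{l=0}^\nu\prod_{i=1}^l(1-Z_i),$$
where the $Z_i$ are independent copies of $\mathrm{tr}\,\mathsf S_{4w}(R,R)$. Altogether this takes $O(w\nu)$ probes.

The $Z_i$ have mean $Z$ and variance $\varsigma^2\le1/(10w^2)$, and $(1-Z)^2+\varsigma^2\le\frac14$. The $l$-th product therefore has variance
$$\big((1-Z)^2+\varsigma^2\big)^l-(1-Z)^{2l}\le l\,4^{1-l}\varsigma^2.$$
Hence $|Y-\mathbf EY|_2\le4\varsigma\le2/w$. Summing the geometric series gives $|\mathbf EY-1/Z|\le\delta$, so $|\mathbf EY|\le2$.

Let $\xi$ be the deviation of $\mathsf D_w(u,u')$ from its conditional mean. By independence and (7.5), that mean equals $s(u)-s(u')+\beta$ with $\|\beta\|_1=O(\delta)$. Thus $|\beta|=O(\kappa\delta)$.

To bound $\xi$, consider $l$ independent factors $\zeta_i$, all but one of them scalar, with $|\mathbf E\zeta_i|\le c_i$ and $|\zeta_i-\mathbf E\zeta_i|_2\le c_i/w$. Expanding the product gives
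$$\Big|\prod\zeta_i-\prod\mathbf E\zeta_i\Big|_2\le\frac{2^l}w\prod c_i.$$
By (7.3) and Lemma 2, this applies to both terms of (7.5) with $\prod c_i=O(\kappa\|b\|)$. So $|\xi|_2=O(\kappa\|b\|/w)$, and (7.4) gives (5.2) once $C_0$ is large enough. Independence and the last estimate of Lemma 2 also give $\mathbf E\|\xi\|^2=O(1)$. □

The last lemma bounds the cost of a probe.

**Lemma 3.** *Let $\gamma\ge\max\{\|u\|_\infty,\mu\}$. With probability at least $1-\delta$, one can find a polynomial $R(u)$ in $u$ that satisfies (7.1). Finding it, and each subsequent probe, takes $O\big(\sqrt{\gamma/\mu}\,\ln(rk\gamma/\mu)\big)$ products of $\pi(u)$ with a vector.*

*Proof.* For a positive semidefinite matrix of order $n$, the Lanczos method with a random start finds the largest eigenvalue to relative accuracy $\eta$ in $O(\eta^{-1/2}\ln(n/\delta))$ steps, with probability at least $1-\delta$ [18]. Apply it to $\gamma I-\pi(u)$ with relative accuracy $\mu/(2\gamma)$, and treat $V''$ explicitly. This gives a number $\lambda\in[\lambda_{\min}(u)-\mu,\lambda_{\min}(u)]$. The spectrum of $z=(u-\lambda e)/(2\mu)$ lies in $[0,2\gamma/\mu]$, and $\|\exp(-z)\|\ge1/2$.

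For $T\ge1$ and $0<\eta<1/2$, some polynomial $\chi$ of degree $O(\sqrt T\ln(1/\eta))$ approximates $\exp(-t)$ within $\eta$ on $[0,T]$ ([22], Chapter 4). Take $T=2\gamma/\mu$, $\eta=\delta\mu/(8\gamma\sqrt r)$ and $R(u)=\chi(z)$. Then
$$\|\hat R-s(u)^{1/2}\|\le4\eta\sqrt r\le\delta,\qquad|\langle u,\hat R^2-s(u)\rangle|\le8\gamma\eta\sqrt r\le\mu.$$
Now (7.1) follows from (3.5). □

The algorithm needs at most $8J(3k+1)+2$ such polynomials. The probability that any of them fails is below $0.01$, which is within the margin left in the proof of Theorem 1.

## 8. Concluding remarks

For the feasibility problem, we have reduced both the number of computations of power-method type and the rank in Hazan's algorithm from order $\epsilon^{-2}$ to order $\epsilon^{-1}$, up to logarithms. Under spectral normalization, the rank is counted in each simple component. The method still uses only gradients and still treats second-order cone blocks in closed form.

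The analysis assumes exact real arithmetic. We have not optimized the constants or the logarithmic factors, so the gain is asymptotic. We do not know whether the bound $\tilde O(\epsilon^{-3/2})$ on matrix-vector products can be lowered.
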